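# Universal Discrete Denoising: The Exact Price of a Vanishing Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-alphabet sequence observed through a known, full-rank memoryless channel can be denoised as well as if its statistics were known. We determine what remains of this guarantee when an arbitrarily small fraction $\varepsilon$ of the channel outputs is altered. The loss is single-letter and vanishes exactly on correct reconstructions. Call a denoiser *sound* if, over the unperturbed channel, it nearly recovers every sequence that sliding-window rules can nearly recover.

For every stationary ergodic source and every $\varepsilon>0$, a perturbation that sees only the channel output can asymptotically force on any sound denoiser the loss of a sample from the posterior. Conversely, a sound linear-time denoiser that knows neither the source nor $\varepsilon$ attains this loss against all such perturbations as $\varepsilon\to0$. The loss of compression-based denoising is therefore the exact robust optimum among sound denoisers. For metric losses it is at most twice the Bayes risk, and the factor two is sharp whenever two inputs share an output. The same factor is optimal when the noise is itself an individual sequence with memoryless empirical statistics.

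*Key words and phrases:* Compression-based denoising, Discrete memoryless channels, Individual sequences, Posterior sampling, Robustness, Universal algorithms.

## 1 Introduction

Consider a sequence over a finite alphabet, observed through a known discrete memoryless channel (DMC) of full row rank. Weissman, Ordentlich, Seroussi, Verdú and Weinberger [1] showed that ignorance of the source costs nothing asymptotically. Their algorithm, the DUDE, attains the Bayes risk of every stationary ergodic source and matches every sliding-window rule on every individual sequence.

The main earlier approach was to compress the noisy sequence lossily [2, 3]. A suitably tuned compressor behaves like a sample from the posterior. This was shown by Donoho [3] for two channels and by Weissman and Ordentlich [4] for additive noise. Song, Özgür and Weissman [5] obtained the exact limiting loss for full-rank DMCs, under a mixing condition. That loss generally exceeds the Bayes risk, and the gap has been treated as a defect to be removed [1, 6].

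The comparison assumes that the channel is exactly memoryless. The DUDE uses this assumption on ever longer contexts, and attributes every regularity it finds there to the signal. Actual data may contain a few symbols altered by some other mechanism, such as a burst, an edit or a watermark. Later work has treated lower bounds for the exact model [7], channel uncertainty [8, 9] and known channels with memory [10]. To our knowledge, the following questions have not been addressed.

1. *Theoretical.* What loss can a universal denoiser guarantee if a vanishing fraction of its input is altered?
2. *Algorithmic.* Can one low-complexity scheme give that guarantee for all sources, without knowing the fraction?

We answer both for losses that vanish exactly on correct reconstructions. Our main converse requires only that the denoiser be *sound*: over the unperturbed channel, its loss must be small on sequences whose optimal sliding-window loss is small. Any denoiser that stays within a constant factor of that optimum is sound.

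1. *The stochastic setting.* Let the source be stationary ergodic, and let the perturbation see only the channel output. As the altered fraction $\varepsilon$ tends to zero, the least worst-case loss of a sound denoiser is exactly the posterior-sampling loss. One linear-time denoiser attains it for all sources (Theorem 2).
2. *The semi-stochastic setting.* For metric losses, as $\varepsilon\to0$, the same denoiser is within a factor two of the best sliding-window rule on every individual sequence. Here the perturbation may also see the clean sequence (Theorem 1).
3. *Context length.* Suppose some output is reachable from every input, and $\varepsilon$ is known. Rules of order $k$ can be matched with vanishing regret if $\varepsilon$ is below $k^{-1/2}$, and cannot if it is above, up to logarithmic factors (Theorem 3).
4. *Optimality versus robustness.* For binary inputs and Hamming loss, we give a trade-off between the competitive ratios without and with perturbation. It is exact for the erasure channel, where optimality without perturbation costs a factor three with it (Theorem 4).
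5. *Individual noise.* For metric losses, a factor two is attainable with no probabilistic assumption, provided the empirical block statistics of the noise are those of the channel. It is optimal if two inputs share an output (Theorem 5).

The converse rests on a construction. After a vanishing fraction of changes, the noisy version of any ergodic source becomes the exact channel output of another sequence. That sequence is almost perfectly recoverable, and it is as far from the true one as a posterior sample. A sound denoiser must return it.

Several tools are borrowed. Our denoiser fits a Kiefer–Wolfowitz prior [11] by Blahut's iteration [12]. The converse uses soft covering [13] and Marton's inequality [14]. Our use of the chain rule on a random set of coordinates is related to Montanari's pinning argument [15], and the second estimate in (2) below is the device behind Ordentlich's smoothed denoisers [16]. Factors two and three also occur in agnostic density estimation [17].

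Section 2 fixes notation and Section 3 describes the denoiser. Sections 4 and 5 treat the semi-stochastic and stochastic settings. Sections 6–8 prove the remaining three results, and Section 9 lists open questions. The construction for the converse is in the Appendix.

## 2 Notation and Conventions

The input and reconstruction alphabet is $\mathcal A$, of size $M\ge2$. The output alphabet is $\mathcal B$, of size $M'$. The channel matrix $\Pi$ has full row rank and no zero column, and $\Pi^\dagger$ is a fixed right inverse. Distributions are row vectors, and $\Pi(x^n,z^n)=\prod_i\Pi(x_i,z_i)$.

The loss $\Lambda:\mathcal A^2\to[0,1]$ vanishes exactly on the diagonal, and $\lambda$ is its least positive value. We put $L(x^n,y^n)=\frac1n\sum_i\Lambda(x_i,y_i)$. For all letters,
$$\Lambda(a,\hat a)\ge\Lambda(a,a')-\Lambda(a',\hat a)/\lambda. \tag{1}$$

Hamming distance is denoted by $d$ and divergence by $\mathrm{KL}$. Logarithms are natural. The function $\varphi(\varepsilon)=\varepsilon\log(e/\varepsilon)$ is increasing and concave on $[0,1]$, and it dominates the binary entropy. Constants $C,c>0$ depend only on $\Pi$ and $\Lambda$ unless stated otherwise. A *denoiser* is a sequence of possibly randomized maps $\hat X^n:\mathcal B^n\to\mathcal A^n$.

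**Perturbations.** Let $Z^n$ be the channel output. An *$\varepsilon$-perturbation* is a random $W^n\in\mathcal B^n$, jointly distributed with the input and $Z^n$, such that $E\,d(Z^n,W^n)\le\varepsilon n$. It is *blind* if it is generated from $Z^n$ alone. The denoiser observes only $W^n$.

Marton's inequality [14] states that any law $\mu$ on $\mathcal B^n$ can be coupled to a product law $\nu$ with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu\|\nu)/2}$. Thus $\varepsilon$-perturbations cover every channel with memory whose output law is within divergence $2\varepsilon^2n$ of $\Pi(x^n,\cdot)$.

**Benchmarks.** All benchmarks refer to the unperturbed channel. Let $Z^{(t)}[i]$ be the window $Z_{i-k}^{i+k}$ in which each symbol to the right of the center is erased independently with probability $t$. Define
$$D_{k,t}(x^n)=\min_f\frac1n\sum_{i=k+1}^{n-k}E\Lambda\big(x_i,f(Z^{(t)}[i])\big),\qquad D^{(t)}(\mathbf x)=\inf_k\limsup_{n}D_{k,t}(x^n).$$
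Write $D_k=D_{k,0}$ and $D=D^{(0)}$. By the strong law, applied to each of the finitely many rules of order $k$, $D(\mathbf x)$ is the denoisability defined in [1]. We have
$$D_{k,t}\le D_k+kt,\qquad\text{and}\qquad D_{k,t}\le D_k+Ct\sqrt k\ \text{ if $\Pi$ has a strictly positive column.} \tag{2}$$
The first is a union bound. For the second, fill the erasures with the output symbol of that column. Each filled coordinate has $\chi^2$-divergence at most $Ct^2$ from its original law, and Pinsker's inequality applies to the product.

**Definition.** A denoiser is *sound* if there is a nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(0+)=0$ such that
$$\limsup_n EL\big(x^n,\hat X^n(Z^n)\big)\le\psi(D(\mathbf x))\qquad\text{for all }\mathbf x\in\mathcal A^\infty .$$
The DUDE is sound, by [1, Corollary 1].

## 3 The Block Sampler

### 3-A The Algorithm: Description and Implementation

For $n\ge(MM')^2$, let $\ell$ be the largest integer with $(MM')^\ell\le\sqrt n$. Put $m=\lfloor n/\ell\rfloor$ and $s=\lceil n^{1/4}\rceil$.

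- **Counting.** Compute the empirical law $R$ of the $m$ consecutive $\ell$-blocks of $W^n$.
- **Fitting.** Start from the uniform law $Q_0$ on $\mathcal A^\ell$ and iterate
$$Q_{j+1}(y)=Q_j(y)\sum_w\frac{R(w)\Pi(y,w)}{(Q_j\Pi)(w)}.$$
Set $Q=Q_s$.
- **Sampling.** Independently replace each block $w$ by a block $y$ drawn with probability $Q(y)\Pi(y,w)/(Q\Pi)(w)$. Leftover symbols are arbitrary.

We denote the output by $Y^n$. An iteration costs $O(\sqrt n)$ arithmetic operations, and a draw costs $O(\ell)$ by binary search. The sampler therefore uses two passes, $O(n)$ operations and $O(\sqrt n)$ stored numbers.

The fitting step satisfies the standard bound
$$\mathrm{KL}(R\|Q\Pi)\le\min_{Q'}\mathrm{KL}(R\|Q'\Pi)+\frac{\ell\log M}{s}. \tag{3}$$
Indeed, a minimizer $Q^*$ has $\sum_wR(w)\Pi(y,w)/(Q^*\Pi)(w)=1$ on its support. Jensen's inequality then gives
$$\sum_yQ^*(y)\log\frac{Q_{j+1}(y)}{Q_j(y)}\ge\mathrm{KL}(R\|Q_j\Pi)-\mathrm{KL}(R\|Q^*\Pi).$$
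Summed over $j<s$, the left side is at most $\ell\log M$. The iteration is an EM algorithm, so the right side is nonincreasing in $j$. This proves (3).

### 3-B Why the DUDE Does Not Suffice

On a binary symmetric channel with crossover probability $0<\delta<1/2$, the DUDE keeps a symbol if it accounts for a fraction at least $2\delta(1-\delta)$ of the occurrences of its context [1, (33)].

Let $k$ be the context length and $r=\lceil\sqrt k\rceil$. Cut $Z^n$ into blocks of length $\lfloor k/3\rfloor$. In each block, overwrite the beginning with $01^r0$ and set every $r$-th remaining symbol to $0$. Then flip one free symbol, if necessary, to make the parity of the block even. This alters a fraction $O(k^{-1/2})$ of the data.

Every left context now reveals the block boundaries, so every two-sided context determines its central symbol. The DUDE therefore corrects nothing. As $k=k_n\to\infty$, its loss tends to $\delta$, even on the all-zero sequence, whose denoisability is $0$.

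## 4 Robustness: The Semi-Stochastic Setting

### 4-A Statement of the Result

Throughout, $\gamma=\varphi(\varepsilon)+n^{-1/4}$.

**Theorem 1.** *Let $\Lambda$ be a metric. For every $x^n$, every $\varepsilon$-perturbation, every $k\ge0$ and every $t\in(0,1]$, the block sampler satisfies*
$$EL(x^n,Y^n)\le2D_{k,t}(x^n)+C\Big(\sqrt{\gamma/t}+k/\ell\Big).$$

The sampler knows none of $\varepsilon$, $k$ and $t$. Taking suprema over $\varepsilon$-perturbations, we get
$$\limsup_n\,\sup EL(x^n,Y^n)\le2D^{(t)}(\mathbf x)+C\sqrt{\varphi(\varepsilon)/t}.$$
The last term depends neither on $\mathbf x$ nor on the context length that $\mathbf x$ requires. By (2),
$$\lim_{\varepsilon\to0}\limsup_n\,\sup EL(x^n,Y^n)\le2D(\mathbf x).$$
Applying this to Hamming loss shows that the sampler is sound for every $\Lambda$, with $\psi(u)=\min(1,2u/\lambda)$.

Theorem 1 follows from the next statement, which does not involve the loss.

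**Proposition 1.** *For $x^n,\varepsilon,k,t$ as above and every function $g$ with values in $[0,1]$,*
$$\Big|\frac1n\sum_{i=k+1}^{n-k}E\big[g(Y_i,Z^{(t)}[i])-g(x_i,Z^{(t)}[i])\big]\Big|\le C\Big(\sqrt{\gamma/t}+k/\ell\Big).$$

### 4-B Idea behind the Proof

Say that a sequence explains $Z^n$ if, relative to it, $Z^n$ looks like an output of $\Pi$. The clean sequence is one explanation. The sampler finds an explanation of $W^n$, which nearly explains $Z^n$ as well.

The DUDE's inversion formula computes, from $Z^n$ alone, the distance between an explanation and the output of any rule. All explanations are therefore equally far from the output of the best rule, and the triangle inequality gives the factor two. The erasures keep the inversion formula accurate when an explanation is only approximate.

### 4-C Proof of Theorem 1

For random blocks $\mathsf Y\in\mathcal A^\ell$ and $\mathsf W\in\mathcal B^\ell$, define the *deficiency*
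$$\Delta(\mathsf Y,\mathsf W)=\mathrm{KL}(P_{\mathsf Y\mathsf W}\|P_{\mathsf Y}\times\Pi)=E[-\log\Pi(\mathsf Y,\mathsf W)]-H(\mathsf W|\mathsf Y).$$

Let $\mathsf Z\in\mathcal B^\ell$ be another block. The *edit record* $\mathsf G$ has $\mathsf G_i=0$ if $\mathsf Z_i=\mathsf W_i$, and $\mathsf G_i=(\mathsf Z_i,\mathsf W_i)$ otherwise. The *repair* of $\mathsf Y$ for $\mathsf Z$, denoted $\mathsf Y^\circ$, replaces $\mathsf Y_i$, wherever $\mathsf G_i\neq0$, by the first letter $a$ with $\Pi(a,\mathsf Z_i)>0$.

**Lemma 1.** *If $E\,d(\mathsf Z,\mathsf W)\le\varepsilon\ell$, then*
$$H(\mathsf G)\le C\ell\varphi(\varepsilon),\qquad \Delta(\mathsf Y^\circ,\mathsf Z)\le\Delta(\mathsf Y,\mathsf W)+C\ell\varphi(\varepsilon).$$

*Proof.* Subadditivity and concavity give $H(\mathsf G)\le\ell(\varphi(\varepsilon)+2\varepsilon\log M')$. The repair increases the expected negative log-likelihood by at most $C\varepsilon\ell$. Given $\mathsf G$, the blocks $\mathsf Z$ and $\mathsf W$ determine each other, and $\mathsf Y$ determines $\mathsf Y^\circ$. Hence
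$$H(\mathsf W|\mathsf Y)\le H(\mathsf G)+H(\mathsf Z|\mathsf Y,\mathsf G)\le H(\mathsf G)+H(\mathsf Z|\mathsf Y^\circ).\qquad\square$$

For $\mathcal T\subseteq\{1,\dots,\ell\}$ and $i\in\mathcal T$, put
$$\mathsf W_{(i)}=(\mathsf W_j:\ j<i\text{ or }j\notin\mathcal T),\qquad p_i(v)=P(\mathsf W_i=\cdot\mid\mathsf W_{(i)}=v).$$

**Lemma 2.** *Let $G$ be any finite-valued random variable. Let $\mu_i$ be the law of $(G,\mathsf W_{(i)},\mathsf Y_i,\mathsf W_i)$, and define the signed measure*
$$\hat\mu_i(g,v,a,b)=P(G=g,\mathsf W_{(i)}=v)\,\big(p_i(v)\Pi^\dagger\big)(a)\,\Pi(a,b).$$
*Then*
$$\sum_{i\in\mathcal T}\|\mu_i-\hat\mu_i\|_1^2\le C\big(\Delta(\mathsf Y,\mathsf W)+H(G)\big).$$

*Proof.* Write $V_i=(G,\mathsf W_{(i)})$ and
$$e_i=E\|P(\mathsf W_i=\cdot|\mathsf Y_i,V_i)-\Pi(\mathsf Y_i,\cdot)\|_1,\qquad e_i'=E\|P(\mathsf W_i=\cdot|V_i)-p_i(\mathsf W_{(i)})\|_1 .$$
Reveal the coordinates of $\mathsf W$ outside $\mathcal T$ first, and then those in $\mathcal T$ from left to right. The chain rule, convexity of divergence and Pinsker's inequality give
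$$\tfrac12\sum_{i\in\mathcal T}e_i^2\le E\log\frac{P(\mathsf W|\mathsf Y,G)}{\Pi(\mathsf Y,\mathsf W)}\le\Delta(\mathsf Y,\mathsf W)+H(G),\qquad\tfrac12\sum_{i\in\mathcal T}e_i'^2\le I(G;\mathsf W)\le H(G).$$
Let $q=P(\mathsf Y_i=\cdot|V_i)$. The law $\mu_i$ is at distance $e_i$ from the law under which $(\mathsf Y_i,\mathsf W_i)$ has conditional distribution $q(a)\Pi(a,b)$ given $V_i$. Summing over $a$ shows that $E\|q\Pi-p_i\|_1\le e_i+e_i'$. Multiplying by $\Pi^\dagger$ gives $E\|q-p_i\Pi^\dagger\|_1\le C(e_i+e_i')$. Thus $\|\mu_i-\hat\mu_i\|_1\le C(e_i+e_i')$. $\square$

We will let $\mathcal T$ contain each index independently with probability $t$. If nonnegative numbers $a_i(\mathcal T)$ always satisfy $\sum_{i\in\mathcal T}a_i^2\le\ell\xi$, then the Cauchy–Schwarz inequality gives
$$\frac1\ell\sum_{i=1}^\ell E[a_i\mid i\in\mathcal T]=\frac1{t\ell}E\sum_{i\in\mathcal T}a_i\le\sqrt{\xi/t}. \tag{4}$$

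Now condition on $(Z^n,W^n)$. Let $(\mathsf X,\mathsf Z,\mathsf W,\mathsf Y)$ be the blocks of $(x^n,Z^n,W^n,Y^n)$ at a uniformly chosen block index. Let $\mathsf X^\circ$ be the repair of $\mathsf X$ for $\mathsf W$, and $\mathsf Y^\circ$ the repair of $\mathsf Y$ for $\mathsf Z$. Deficiencies and entropies of these blocks are functions of $(Z^n,W^n)$.

**Lemma 3.** *Each of $\Delta(\mathsf X,\mathsf Z)$, $H(\mathsf G)$, $\Delta(\mathsf X^\circ,\mathsf W)$ and $\Delta(\mathsf Y^\circ,\mathsf Z)$ has expectation at most $C\ell\gamma$.*

*Proof.* Suppose a word $u$ occurs $m_u\ge1$ times among the blocks of $x^n$. The empirical law of its outputs has expected $\chi^2$-divergence, and hence expected divergence, at most $M'^\ell/m_u$ from $\Pi(u,\cdot)$. Therefore
$$E\Delta(\mathsf X,\mathsf Z)\le(MM')^\ell/m\le2\ell/\sqrt n.$$
The altered fraction of the $m$ blocks has mean at most $2\varepsilon$. Lemma 1 and concavity of $\varphi$ then handle $H(\mathsf G)$ and $\Delta(\mathsf X^\circ,\mathsf W)$.

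The laws $P_{\mathsf Y\mathsf W}$ and $Q\times\Pi$ have the same conditional distribution given $\mathsf W$. By (3) and data processing,
$$\Delta(\mathsf Y,\mathsf W)\le\mathrm{KL}(P_{\mathsf Y\mathsf W}\|Q\times\Pi)=\mathrm{KL}(R\|Q\Pi)\le\Delta(\mathsf X^\circ,\mathsf W)+\frac{\ell\log M}s. \tag{5}$$
A second application of Lemma 1 bounds $\Delta(\mathsf Y^\circ,\mathsf Z)$. $\square$

*Proof of Proposition 1.* Apply Lemma 2, with $G$ constant, to $(\mathsf X,\mathsf Z)$ and to $(\mathsf Y^\circ,\mathsf Z)$. The measure $\hat\mu_i$ is the same in both cases, because it depends only on the law of $\mathsf Z$. By (4) and Lemma 3, the laws of $(\mathsf Z_{(i)},\mathsf X_i,\mathsf Z_i)$ and $(\mathsf Z_{(i)},\mathsf Y_i^\circ,\mathsf Z_i)$ are on average within $C\sqrt{\gamma/t}$.

Given $i\in\mathcal T$ and $k<i\le\ell-k$, the pair $(\mathsf Z_{(i)},\mathsf Z_i)$ supplies a window with the required erasures. Other positions within blocks cost at most $2k/\ell$. The leftover symbols, and the replacement of $\mathsf Y^\circ$ by $\mathsf Y$, cost at most $\ell/n+2\varepsilon\le C\sqrt{\gamma/t}$. $\square$

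*Proof of Theorem 1.* Let $f$ attain $D_{k,t}(x^n)$, and put $f_i=f(Z^{(t)}[i])$. We have $\Lambda(x_i,Y_i)\le\Lambda(x_i,f_i)+\Lambda(Y_i,f_i)$. Apply Proposition 1 to $g(a,v)=\Lambda(a,f(v))$. The $2k$ boundary positions are absorbed in the term $k/\ell$. $\square$

## 5 Exact Optimality: The Stochastic Setting

Let $\mathbf X$ be a two-sided stationary ergodic source with channel output $\mathbf Z$, and put $\pi(a)=P(X_0=a|\mathbf Z)$. Define
$$\mathbb D=E\min_{\hat a}\sum_a\pi(a)\Lambda(a,\hat a),\qquad\sigma(a,a')=E[\pi(a)\pi(a')],\qquad\mathbb S=\sum_{a,a'}\sigma(a,a')\Lambda(a,a').$$
Here $\mathbb D$ is the Bayes risk attained in [1], and $\mathbb S$ is the posterior-sampling loss of [5]. For a given denoiser, let $\mathcal L_n(\varepsilon)$ be the supremum of $EL(X^n,\hat X^n(W^n))$ over blind $\varepsilon$-perturbations.

**Theorem 2.** *For every stationary ergodic source, the following hold.*

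*(a) Every sound denoiser satisfies $\liminf_n\mathcal L_n(\varepsilon)\ge\mathbb S$ for every $\varepsilon>0$.*

*(b) The block sampler satisfies $\lim_{\varepsilon\to0}\limsup_n\mathcal L_n(\varepsilon)=\mathbb S$.*

*(c) On the $M$-ary symmetric channel, for all but countably many error probabilities $\delta\in(0,1-1/M)$, part (b) also holds with the supremum taken over all $\varepsilon$-perturbations, blind or not.*

Part (a) applies even to a sound denoiser designed with knowledge of the source and of $\varepsilon$. It rests on the next lemma, proved in the Appendix. For a rule $f$ of order $k$, let $e_n(\mathbf x,f)$ be $1/n$ times its expected number of errors at positions $k<i\le n-k$ when $x^n$ is sent through the channel.

**Lemma 4.** *Let $\mathbf X$ be stationary ergodic, and let the channel be any DMC whose rows are not all equal. There are numbers $\eta_k\to0$ and, for every large $k$, a random infinite sequence $\mathbf X'$ and a random rule $F$ of order $k$, with the following properties.*

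*(i) $E\limsup_ne_n(\mathbf X',F)\le\eta_k$, and the letter frequencies of $\mathbf X'$ converge almost surely.*

*(ii) For every $n$, one can generate from $Z^n$ alone a copy of $(X'^n,F)$ and a sequence $W^n$ whose conditional law given $(X'^n,F)$ is exactly $\Pi(X'^n,\cdot)$.*

*(iii) For all large $n$, this construction satisfies*
$$E\,d(Z^n,W^n)\le\eta_kn,\qquad\Big|\frac1n\sum_iP(X_i=a,X_i'=a')-\sigma(a,a')\Big|\le\eta_k\quad\text{for all }a,a'.$$

*If $\mathbf X$ is i.i.d., one may take $\eta_k=O(\sqrt{\log k/k})$.*

*Proof of Theorem 2(a).* Take $k$ with $\eta=\eta_k\le\varepsilon$. For large $n$, $W^n$ is a blind $\varepsilon$-perturbation. By (i), $ED(\mathbf X')\le\eta$. By (ii), the pair $(X'^n,W^n)$ obeys the unperturbed model. Soundness, Fatou's lemma and Markov's inequality give
$$\limsup_nEL\big(X'^n,\hat X^n(W^n)\big)\le E\psi(D(\mathbf X'))\le\psi(\sqrt\eta)+\sqrt\eta.$$
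By (1) and (iii),
$$\liminf_n\mathcal L_n(\varepsilon)\ge\mathbb S-M^2\eta-\big(\psi(\sqrt\eta)+\sqrt\eta\big)/\lambda.$$
Let $k\to\infty$. $\square$

*Proof of Theorem 2(b).* The sampler is sound, so only the upper bound is needed. Fix $k\ge1$. For a window $v$ without erasures, let
$$g(a',v)=\sum_aP(X_0=a|Z_{-k}^k=v)\Lambda(a,a'),$$
and let $g=0$ on other windows. Take $t=1/(2k)$, so that a window is intact with probability at least $1/2$. Apply Proposition 1 conditionally on $X^n$, and average using concavity in $\varepsilon$. This gives
$$\frac1n\sum_{i=k+1}^{n-k}Eg(Y_i,Z_{i-k}^{i+k})\le\mathbb S_k+C\big(\sqrt{k\gamma}+k/\ell\big),$$
where $\mathbb S_k=Eg(X_0,Z_{-k}^k)$. By martingale convergence, $\mathbb S_k\to\mathbb S$.

The variables $X_i$ and $Y_i$ are independent given $(Z^n,W^n)$. By Pinsker's inequality,
$$\big|E\Lambda(X_i,Y_i)-Eg(Y_i,Z_{i-k}^{i+k})\big|\le\sqrt{2\big[H(X_0|Z_{-k}^k)-H(X_i|Z^n,W^n)\big]}.$$
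Average over $i$, and let $n\to\infty$, then $\varepsilon\to0$, then $k\to\infty$. The claim follows provided that, uniformly over the perturbations,
$$\liminf_{\varepsilon\to0}\liminf_n\frac1n\sum_iH(X_i|Z^n,W^n)\ge H(X_0|\mathbf Z). \tag{6}$$
For a blind perturbation, $H(X_i|Z^n,W^n)=H(X_i|Z^n)\ge H(X_0|\mathbf Z)$, so (6) holds. $\square$

*Proof of Theorem 2(c).* As a function of $\delta$, $h(\delta)=H(X_0|\mathbf Z)$ is nondecreasing. It suffices to prove (6) at its continuity points.

Fix $0<\delta'<\delta$ and write $\Pi_\delta=\Pi_{\delta'}K$, where $K$ is a symmetric channel with positive entries. Given $(X^n,Z^n,W^n)$, draw the intermediate outputs $Z_i^+$ independently, with laws $\Gamma_{Z_i}(X_i,\cdot)$, where
$$\Gamma_b(a,b')=\Pi_{\delta'}(a,b')K(b',b)/\Pi_\delta(a,b).$$
Each matrix $\Gamma_b$ is invertible. With $V_i=(Z^n,Z_1^+,\dots,Z_{i-1}^+)$, the chain rule and the entropy bound of Lemma 1 give
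$$\sum_iI(Z_i^+;W^n|V_i)\le H(W^n|Z^n)\le Cn\varphi(\varepsilon).$$
The conditional law of $Z_i^+$ is that of $X_i$ multiplied by $\Gamma_{Z_i}$, whether we condition on $V_i$ or on $(V_i,W^n)$. Pinsker's inequality and invertibility therefore give
$$\frac1n\sum_iE\|P_{X_i|V_i,W^n}-P_{X_i|V_i}\|_1\le C_{\delta'}\sqrt{\varphi(\varepsilon)}.$$
Now $H(X_i|Z^n,W^n)\ge H(X_i|V_i,W^n)$ and $H(X_i|V_i)\ge h(\delta')$. By uniform continuity of entropy, the left side of (6) is at least $h(\delta')$. Let $\delta'\uparrow\delta$. $\square$

Call a denoiser *$\beta$-robust* if $\lim_{\varepsilon\to0}\limsup_n\mathcal L_n(\varepsilon)\le\beta\,\mathbb D$ for every stationary ergodic source.

**Corollary 1.** *Let $\Lambda$ be a metric. The block sampler is $2$-robust. If two inputs share an output, no sound denoiser is $\beta$-robust for any $\beta<2$.*

*Proof.* The triangle inequality through the Bayes estimate gives $\mathbb S\le2\mathbb D$.

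Let $a$ and $a'$ share an output. Take the i.i.d. source with probabilities $1-\theta$ and $\theta$ on these letters. Unshared outputs contribute to neither $\mathbb D$ nor $\mathbb S$. On shared outputs, $0<\pi(a')=O(\theta)$. Comparing with the estimate $a$ there shows that, for any $\Lambda$,
$$\mathbb D>0,\qquad\mathbb S\ge\Big(1+\frac{\Lambda(a,a')}{\Lambda(a',a)}-O(\theta)\Big)\mathbb D. \tag{7}$$
For a metric the factor tends to $2$ as $\theta\to0$. Apply Theorem 2(a). $\square$

## 6 Context Length and the Size of the Perturbation

One can avoid Theorem 2(a) by giving up soundness and competing only with rules of a fixed order $k$. We now determine how large $k$ may be when $\varepsilon$ is known. Let
$$\rho(k,\varepsilon)=\limsup_n\ \inf_{\hat X^n}\ \sup\big[EL(x^n,\hat X^n(W^n))-D_k(x^n)\big],$$
where the supremum is over $x^n$ and $\varepsilon$-perturbations.

**Theorem 3.** *Suppose $\Pi$ has a strictly positive column.*

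*(a) For all $k\ge1$ and $\varepsilon\in(0,1]$, $\ \rho(k,\varepsilon)\le C\big(\sqrt k\,\varphi(\varepsilon)\big)^{1/3}$.*

*(b) If $k$ is large and $\varepsilon\ge C\sqrt{\log k/k}$, then $\rho(k,\varepsilon)\ge c$.*

*Proof.* (a) We use the DUDE's decision rule on contexts with erasures. At position $i$ of a block $w$, draw $\mathcal T$ conditioned to contain $i$, and output
$$\arg\min_{\hat a}\sum_a\big(p_i(w_{(i)})\Pi^\dagger\big)(a)\,\Pi(a,w_i)\,\Lambda(a,\hat a).$$
The vector $p_i$ is computed from $R$.

Apply Lemma 2 to $(\mathsf X^\circ,\mathsf W)$ with $G=\mathsf G$. Our rule minimizes the loss integrated against $\hat\mu_i$ among all functions of $(\mathsf G,\mathsf W_{(i)},\mathsf W_i)$. Under $\mu_i$ it is therefore within $\|\mu_i-\hat\mu_i\|_1$ of the best such function. These functions include every function of the unperturbed symbols $(\mathsf Z_{(i)},\mathsf Z_i)$.

Use (4) and Lemma 3, and account for boundaries and repairs as in Proposition 1. The result is
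$$EL(x^n,\hat X^n(W^n))\le D_{k,t}(x^n)+C\big(\sqrt{\gamma/t}+k/\ell\big). \tag{8}$$
Now apply (2) with $t=(\varphi(\varepsilon)/k)^{1/3}$.

(b) By (7), there is an i.i.d. source with $\mathbb S>\mathbb D$. Apply Lemma 4 to it. Let $n$ be large, and let a denoiser have worst-case regret $\rho'$.

The pair $(X'^n,W^n)$ is unperturbed, so the loss against $X'^n$ is at most $\rho'+\eta_k+o(1)$. The conditional expected altered fraction given $X^n$ exceeds $\varepsilon$ with probability at most $\eta_k/\varepsilon$. Also $ED_k(X^n)\le\mathbb D$. Hence the loss against $X^n$ is at most $\mathbb D+\rho'+\eta_k/\varepsilon$. By (1) and (iii),
$$\mathbb S-M^2\eta_k\le\mathbb D+\rho'+\eta_k/\varepsilon+(\rho'+\eta_k)/\lambda+o(1).$$
Since $\eta_k=O(\sqrt{\log k/k})$, this bounds $\rho'$ away from zero when $C$ and $k$ are large. $\square$

*Remark.* With $t=1$, the rule in (8) needs no knowledge of $\varepsilon$. It asymptotically matches one-sided rules of every order to within $C\sqrt{\varphi(\varepsilon)}$. The obstruction in Theorem 2 is thus specific to two-sided contexts.

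## 7 Optimality versus Robustness

Call a denoiser *$\alpha$-competitive* if, without perturbation, $\limsup_nEL(x^n,\hat X^n(Z^n))\le\alpha D(\mathbf x)$ for all $\mathbf x$. For $2\le\beta\le3$, put $b=\beta-1$ and
$$\alpha(\beta)=1+\sup_{0<p<1/2}\frac{(1-2p)(1-b(1-p))}{p}=1+\Big(\sqrt{\beta-1}-\sqrt{2\beta-4}\Big)^2. \tag{9}$$
The supremum is approached at $p^2=(b-1)/(2b)$. In particular, $\alpha(2)=2$ and $\alpha(3)=1$.

**Theorem 4.** *Let $\mathcal A=\{0,1\}$, let $\Lambda$ be Hamming loss, and let $2\le\beta\le3$.*

*(a) For every full-rank channel, some denoiser is both $\alpha(\beta)$-competitive and $\beta$-robust.*

*(b) On the binary erasure channel with any erasure probability $\delta\in(0,1)$, an $\alpha$-competitive, $\beta$-robust denoiser has $\alpha\ge\alpha(\beta)$.*

*Proof.* (a) Fit $Q$ as in Section 3. At each position, let $p\le1/2$ be the fitted posterior probability of the less likely letter. Output that letter with probability $(1-b(1-p))_+$, and the other letter otherwise.

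Each letter is output with at most $b$ times its fitted posterior probability. In the proof of Theorem 1 we therefore have $P(\hat X_i\ne f_i)\le b\,P(Y_i\ne f_i)$. The theorem thus holds for this denoiser with $\beta$ in place of $2$. Averaging over the source and using (2) gives $\beta$-robustness.

Now suppose there is no perturbation. By Lemma 3 and Lemma 2 with $\mathcal T=\{i\}$, the laws of $(\mathsf X_i,\mathsf Z)$ and $(\mathsf Y_i,\mathsf Z)$ are at expected distance at most $C\sqrt{\ell n^{-1/4}}=o(1)$. Under the second law, our conditional error probability is
$$p+(1-2p)(1-b(1-p))_+\le\alpha(\beta)\,p,$$
whereas that of any rule is at least $p$. The loss is therefore at most $\alpha(\beta)D_k(x^n)+o(1)$ for every $k$.

(b) Fix $p,\theta\in(0,1/2)$. Let $U_i$ be i.i.d. Bernoulli$(\theta)$. Obtain $X_i$ from $U_i$ by changing each $1$ to $0$ independently with probability $p$. Then $\mathbf X$ is i.i.d. Bernoulli$(q)$ with $q=\theta(1-p)$, and $\mathbb D=\delta q$.

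Apply Lemma 4 to the source $\mathbf U$ and the composite channel from $U_i$ to $Z_i$. This gives $\mathbf U'$, $F$ and $W^n$. Write $\eta=\eta_k$. Draw the $X_i'$ independently from $P_{X|U,Z}(\cdot|U_i',W_i)$. Then $(U'^n,X'^n,W^n)$ has the law obtained by sending $\mathbf U'$ through the two channels in turn, and we let $\mathbf X'$ be the infinite intermediate sequence.

Consider the rule that copies unerased symbols and uses $F$ at erasures. It errs only where $F$ errs, or at an erasure with $(U_i',X_i')=(1,0)$. By (i), (iii) and the strong law,
$$ED(\mathbf X')\le\delta\theta p+O(\eta).$$

Let $n\nu_n$ be the expected number of positions at which $U_i'=1$, $W_i$ is erased, and the denoiser outputs $1$. Given $(U'^n,W^n)$, an erased $X_i'$ with $U_i'=1$ equals $1$ with probability $1-p$. Competitiveness on $\mathbf X'$ thus forces
$$(1-p)\delta\theta-(1-2p)\liminf_n\nu_n\le\alpha\delta\theta p+O(\eta).$$

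Where $Z_i$ is erased, the true symbol $X_i$ is Bernoulli$(q)$ and independent of the denoiser's output. Hence
$$\mathcal L_n(\eta)\ge\delta q+(1-2q)(\nu_n-\eta).$$
Let $\eta\to0$ and use $\beta$-robustness. We obtain
$$(1-2q)\frac{1-p-\alpha p}{1-2p}\le b(1-p).$$
Letting $\theta\to0$ gives $\alpha\ge1+(1-2p)(1-b(1-p))/p$. Now use (9). $\square$

## 8 Individual Noise

We finally remove probability from the channel model. Call a pair of infinite sequences $(\mathbf x,\mathbf z)$ *$\Pi$-normal* if, for every $j$, the deficiency of the empirical law of its first $m$ consecutive $j$-blocks tends to zero as $m\to\infty$. No rate of convergence is required, and the noise may be deterministic. Following [1], let
$$D(\mathbf x,\mathbf z)=\inf_k\limsup_n\min_f\frac1n\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big).$$

**Theorem 5.** *Let $\Lambda$ be a metric. There is a denoiser such that every $\Pi$-normal pair satisfies*
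$$\limsup_nEL(x^n,\hat X^n(z^n))\le2D(\mathbf x,\mathbf z),$$
*where the expectation is over the denoiser's randomization. If two inputs share an output, no smaller constant is possible.*

*Proof.* Fit $Q$ for each block length $j\le\ell$. Sample using the largest $j$ for which $\mathrm{KL}(R\|Q\Pi)\le1/j$, or using $j=1$ if there is none. By (5) and normality, every fixed $j$ eventually qualifies. The selected length therefore tends to infinity, and the deficiency of the output tends to zero.

For a rule $f$ of order $k$, put
$$\hat L_f=\frac1n\sum_{i=k+1}^{n-k}\sum_{a,b}\Pi^\dagger(z_i,a)\Pi(a,b)\Lambda\big(a,f(z_{i-k}^{i-1}\,b\,z_{i+1}^{i+k})\big).$$
Consider any sequence, possibly random, whose $j$-blocks have deficiency $\Delta$ with those of $z^n$. Lemma 2 with $\mathcal T=\{i\}$ shows that the expected loss of $f$ against this sequence is within $C(\sqrt\Delta+k/j+j/n)$ of $\hat L_f$. Apply this to the output with the selected length, and to $x^n$ with an arbitrarily large fixed length. The two losses differ by $o(1)$, and the triangle inequality gives the upper bound.

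For the converse, suppose a denoiser achieves the constant $\beta$. Fix an i.i.d. source with marginal $P$ as in (7). For each $j$, choose a periodic sequence $\mathbf y^{(j)}$ over the support of $P$ whose $j!$-block frequencies are within $1/j$ of $P^{j!}$ in total variation.

An eventually periodic sequence and its channel output almost surely form a $\Pi$-normal pair with $D=0$, since a long window identifies the phase. The denoiser's expected loss on such a sequence tends to zero. We can therefore choose $n_1<n_2<\cdots$ successively and set $y_i=y_i^{(j)}$ for $n_{j-1}<i\le n_j$, so that the expected loss on $y^{n_j}$ is at most $1/j$. If the $n_j$ grow fast enough, all block frequencies of $\mathbf y$ converge to those of the source.

Send $\mathbf y$ through the channel to obtain $\mathbf Z$, and draw the $X_i$ independently from the single-letter posterior given $Z_i$. By the strong law, $(\mathbf X,\mathbf Z)$ is almost surely $\Pi$-normal with $D(\mathbf X,\mathbf Z)=\mathbb D$. Moreover, $EL(X^n,y^n)\to\mathbb S$. Along $n_j$, inequality (1) and Fatou's lemma give $\mathbb S\le\beta\mathbb D$. By (7), $\beta\ge2$. $\square$

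## 9 Related Directions

For perturbations that see the clean sequence, we found the exact optimum only for symmetric channels, outside a countable set of noise levels. For other channels and metric losses it lies between $\mathbb S$ and $2\mathbb D$, and it would be of interest to know whether it can exceed $\mathbb S$.

The thresholds in Theorem 3 differ by logarithmic factors. The curve in Theorem 4 is proved optimal only for the erasure channel, and other channels may allow a better trade-off.

The term $k/\ell$ in Theorem 1 decays only logarithmically in $n$, so a robust scheme with the finite-length performance of the DUDE remains to be found. Finally, Lemma 4 is an existence statement, and we have not studied computationally limited perturbations.

## Appendix: Proof of Lemma 4

Constants here may depend on the source. Let $N=\lfloor k/2\rfloor$ and define
$$\imath(x^N;z^N)=\log\frac{\Pi(x^N,z^N)}{P_{Z^N}(z^N)}.$$
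Let $\bar H$ be the entropy rate of $\mathbf Z$, and put $I=\bar H-H(Z_0|X_0)$. The pair $(\mathbf X,\mathbf Z)$ is ergodic, so $\imath(X^N;Z^N)/N\to I$ in probability by the ergodic and Shannon–McMillan theorems. Choose $u=o(N)$ with $u\ge\log N$ such that
$$p_N=P\big(|\imath(X^N;Z^N)-NI|>u\big)\to0.$$
For an i.i.d. source, Hoeffding's inequality permits $u=C\sqrt{N\log N}$ and $p_N\le1/N$.

Let $q_0$ and $I_0>0$ be the output law and the mutual information of the channel under a uniform input. Put
$$J=\lceil e^{5u}\rceil,\qquad K=\lceil e^{NI-2u}\rceil,\qquad r=\lceil16u/I_0\rceil,\qquad T=N+r.$$
For large $k$ we have $T\le k$.

**Step 1: a codebook that imitates the source.** Draw words $c(j,j')$, for $j\le J$ and $j'\le K$, independently from $P_{X^N}$. Independently draw uniform tags $\tau(j)\in\mathcal A^r$. Let $\mathcal C$ denote all these choices. In the *reference experiment*, a uniform message $\omega=(j,j')$ is sent as $c(\omega)\tau(j)$. Let $Z^*$ be the first $N$ outputs.

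The soft-covering bound [13, Corollary VII.2] states the following. For $K'$ independent codewords, the output law of a uniformly chosen codeword is at expected total variation distance at most $P(\imath>\theta)+\frac12\sqrt{e^\theta/K'}$ from $P_{Z^N}$, for every $\theta$. With $K'=JK$ and $\theta=NI+u$, this gives
$$E\,\mathrm{TV}(P_{Z^*|\mathcal C},P_{Z^N})\le p_N+e^{-u}. \tag{A.1}$$

**Step 2: a sliding-window decoder.** Say that a segment $z^r$ *matches* a tag $\tau$ if
$$\prod_{i=1}^r\frac{\Pi(\tau_i,z_i)}{q_0(z_i)}\ge e^{rI_0/2}.$$
At position $i$, the rule $F$ finds the first segment starting in $\{i+1,\dots,i+N\}$ that matches some tag $\tau(j)$. It then finds the first $j'$ for which $c(j,j')$ has $\imath\ge NI-u$ with the preceding $N$ outputs. It returns the symbol of that word corresponding to position $i$. If a search fails, it returns a fixed letter. This is a rule of order $k$.

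In the reference experiment, $F$ recovers all of $c(\omega)$, whatever surrounds the block, unless one of the following events occurs. Probabilities are averaged over $\mathcal C$.

- *The true tag fails to match at its own position.* By Hoeffding's inequality, this has probability at most $e^{-cr}$.
- *Some other pair of a tag and a starting position in $\{1,\dots,N+1\}$ matches.* For such a pair, $\tau_i$ is uniform and independent of $(\tau_1,\dots,\tau_{i-1},z_1,\dots,z_i)$. This holds also for the true tag at an earlier position, because $z_1,\dots,z_i$ then depend only on the word and on earlier tag symbols. The product therefore has mean one. By Markov's inequality, the total probability is at most $(N+1)Je^{-8u}\le4e^{-2u}$.
- *The true word misses its threshold, or another word with the same tag reaches it.* This has probability at most $p_N+(K-1)e^{-NI+u}\le p_N+e^{-u}$.

Let $\mathrm{err}(\mathcal C,\omega)$ be the conditional probability of the union of these events. Then
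$$E\,\mathrm{err}(\mathcal C,\omega)\le p_N+5e^{-u}+e^{-cr}. \tag{A.2}$$

**Step 3: the sequence $\mathbf X'$.** Take $\mathcal C$ independent of $(\mathbf X,\mathbf Z)$. Cut $Z_1,Z_2,\dots$ into blocks of length $T$, and let $Z_{[b]}$ be the first $N$ symbols of block $b$.

Using independent randomness for each $b$, draw $Z_b^*$ from $Z_{[b]}$ through a maximal coupling of $P_{Z^N}$ with $P_{Z^*|\mathcal C}$. Then draw $\omega_b$ from the posterior of the reference experiment given $Z_b^*$. Let $\mathbf X'$ be the concatenation of the words and tags of $\omega_1,\omega_2,\dots$.

Given $\mathcal C$, the sequence $(\omega_b,Z_b^*)$ is stationary, and each term has the reference law. By the ergodic theorem, the letter frequencies of $\mathbf X'$ converge, and
$$E\limsup_ne_n(\mathbf X',F)\le E\,\mathrm{err}(\mathcal C,\omega)+r/T. \tag{A.3}$$

**Step 4: making the noise exactly memoryless.** Let $m=\lfloor n/T\rfloor$. Given $(\mathcal C,\omega^m)$, compare the law of $(Z_1^*,\dots,Z_m^*)$ with the product law $\prod_b\Pi(c(\omega_b),\cdot)$. Each block has the reference law, so the expected divergence is
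$$\begin{aligned}\sum_bH(Z_b^*|\omega_b,\mathcal C)-H(Z^{*m}|\omega^m,\mathcal C)&\le\sum_bH(\omega_b,Z_b^*|\mathcal C)-H(\omega^m,Z^{*m}|\mathcal C)\\&\le mH(Z^T)-H(Z^{mT})\\&\le m\big(H(Z^T)-T\bar H\big).\end{aligned}$$
The first inequality is subadditivity of $H(\omega^m|\mathcal C)$. The second is data processing for the divergence between a joint law and the product of its marginals, since the blocks are processed separately.

Use Marton's coupling to turn $Z^{*m}$ into a sequence with exactly this product law, and place the result in the word positions of $W^n$. Fill the tag positions with fresh channel outputs of the tags. In the final incomplete block, redraw the symbols of $X'^n$ from their conditional law given $(\mathcal C,\omega^m)$, and again use fresh outputs.

The construction uses only $Z^n$ and independent randomness, so (ii) holds. By (A.1) and Marton's inequality,
$$\frac1nE\,d(Z^n,W^n)\le p_N+e^{-u}+\frac rT+\sqrt{\frac{H(Z^T)/T-\bar H}2}+\frac Tn. \tag{A.4}$$

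**Step 5: the joint law of $X_i$ and $X_i'$.** By stationarity it suffices to consider $i\le N$ in the first block. Given $Z_{[1]}$, the symbol $X_i$ is independent of $(\mathcal C,\omega_1)$. With $\pi_i(a|z)=P(X_i=a|Z^N=z)$,
$$P(X_i=a,X_i'=a')=E\big[\pi_i(a|Z_{[1]})\mathbf 1\{c(\omega_1)_i=a'\}\big].$$
Replacing $Z_{[1]}$ by $Z_1^*$ changes this by at most the right side of (A.1). Averaged over $\mathcal C$, the pair $(c(\omega_1),Z_1^*)$ has the law of $(X^N,Z^N)$. The new expectation is therefore $E[\pi_i(a|Z^N)\pi_i(a'|Z^N)]$.

By martingale convergence, its average over $i\le N$ is within some $\zeta_N\to0$ of $\sigma(a,a')$. Tags and the incomplete block contribute at most $r/T+T/n$.

Together with (A.2)–(A.4), this proves (i) and (iii) with
$$\eta_k=C\Big(p_N+e^{-u}+e^{-cr}+\frac rT+\sqrt{H(Z^T)/T-\bar H}+\zeta_N\Big)\longrightarrow0.$$
For an i.i.d. source the last two terms vanish, and $\eta_k=O(\sqrt{\log k/k})$. $\square$
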